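# Risk Aversion and Efficiency in Markov Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov games in which the players have time-consistent risk preferences and see only a public signal of each other's actions. For risk-neutral players, hidden actions can cause a loss that no amount of patience removes. We show that an arbitrarily small amount of risk aversion can remove it. We first characterize the behavior that patient players can sustain in equilibrium. We then suppose that deviations are statistically detectable and that risk-neutral players can sustain an open set of values in pure strategies. In that case, slightly risk-averse players can sustain any feasible behavior whose expected costs improve on one of these values. The signal need not reveal who deviated. For conditional value-at-risk at level $\alpha$ and discount factor $\gamma$, the smallest loss in an $n$-player partnership is of order $\exp(-\Theta(\alpha^2/(1-\gamma)))$. For a range of parameters we find the exact exponent, which is attained by a cumulative-sum trigger.

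## 1 Introduction

In a Markov game, several players control a common state and each pays his own costs. Huang, Pham and Haskell [14] introduced a version in which the players apply nested risk measures to the randomness of both transitions and mixed strategies. In their queuing experiment, the risk-aware equilibrium has a lower total *expected* cost than the risk-neutral one, although nobody minimizes expected cost.

In this paper, we ask which behavior risk-aware players can sustain, and how much risk aversion can lower the costs they actually pay. We allow actions to be hidden, since this is where risk-neutral players face a basic obstacle.

**Hidden Actions.** With noisy signals, punishments must occur in equilibrium [11]. If the signal statistically identifies the deviator, one player can be punished by rewarding another, and patient players approach efficiency [9, 10, 13]. Otherwise surplus may have to be destroyed, as in static teams [12]. Radner, Myerson and Maskin [20] showed that the loss can then stay bounded away from zero for all discount factors; see also [1]. The risk-neutral limit values are characterized in [8] for repeated games and in [13] for Markov games. Our treatment of values adapts these two papers and the recursive method of [2].

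**Games with Risk Preferences.** Nested risk measures for one agent are developed in [22]. When a player's own randomization counts as risk, equilibria may fail to exist [5, 7], so we construct every equilibrium that we use. Risk aversion has been used to make equilibria tractable [16] and to reduce free-riding in collaborative games [19]. Repeated games with recursive utility are studied in [15], and finitely repeated games with ambiguous actions in [6].

The closest idea to ours is due to Rasmusen [21]. In a static team with deterministic output, lotteries off the equilibrium path deter sufficiently risk-averse agents without destroying output. In our setting the signal is noisy, every signal occurs on the equilibrium path, and the risk aversion may tend to zero.

**Contributions of This Work.**

1. We characterize the pairs of behavior and risk values that patient players can sustain, under a full-dimensionality condition (Theorem 1).
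2. We prove that slight risk aversion yields efficient behavior with no identifiability condition, at an exponential rate (Theorem 2).
3. We show that the rate is sharp. In a partnership, the loss vanishes exactly when $\alpha/\sqrt{1-\gamma}\to\infty$ (Theorems 3 and 4).

The gain is in the costs actually paid. The players' own risk assessments need not improve.

## 2 Risk-aware Markov Games with Hidden Actions

There are $n$ players and a finite state space $\mathcal S$. Player $i$ has a finite set $\mathcal A^i$ of at least two actions, and $\mathcal A=\times_i\mathcal A^i$. When the profile $a$ is played in state $s$, a public signal $y$ is drawn from a law $P(\cdot\mid s,a)$ on a finite set $\mathcal Y_s$. The signal determines the next state $s_y$, and player $i$ pays $c^i(s,a,y)$. The model of [14] is the case in which $y$ consists of $a$ and the next state. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest absolute entry.

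A *plan* is a pure stationary profile $(a_s)_{s\in\mathcal S}$. The following assumption holds throughout.

**Assumption 1.**
(i) Player $i$ has a law-invariant, monotone and convex risk measure $\rho^i$ on finitely valued random variables. It satisfies $\rho^i(0)=0$, $\rho^i(X+m)=\rho^i(X)+m$ and $\rho^i(X)\ge\mathbb E X$.
(ii) The risk of a mixture of laws is at least the smallest of their risks.
(iii) Every plan induces an irreducible chain on $\mathcal S$.

**Example 1.** Conditions (i) and (ii) hold for the entropic risk $\theta^{-1}\ln\mathbb E e^{\theta X}$ with $\theta>0$. They also hold for conditional value-at-risk at level $\alpha\in[0,1)$,
$$\mathrm{CVaR}_\alpha(X)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac{\mathbb E(X-\eta)^+}{1-\alpha}\Big\}=\max_{\mu\le \mathbb P/(1-\alpha)}\mathbb E_\mu X,\tag{1}$$
where $\mu$ ranges over probability laws. The level $\alpha=0$ is risk-neutral.

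A strategy maps each history $\omega$ of states, profiles and signals to a mixed action. It is *public* if it depends only on the initial state and the signals. Let $\gamma\in(0,1)$. As in [14], the discounted risk of a strategy profile $\sigma$ is the unique bounded solution of
$$J^i(\sigma\mid\omega)=\rho^i\big(c^i(s,A,Y)+\gamma J^i(\sigma\mid\omega,A,Y)\big).\tag{2}$$
Here $s$ is the current state, $A\sim\sigma(\omega)$ and $Y\sim P(\cdot\mid s,A)$.

**Definition 1.** An *equilibrium* is a profile of public strategies such that, after every history, no player can lower his discounted risk by any other strategy, public or not.

Fix an initial state $s_0$. The *value* of $\sigma$ is $v=(1-\gamma)J(\sigma\mid s_0)\in\mathbb R^n$. Its *behavior* $q$ and *expected cost* $\bar c(q)$ are
$$q(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),\qquad \bar c(q)=\sum_{s,a,y}q(s,a)P(y\mid s,a)\,c(s,a,y).$$
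Let $\mathcal L$ be the set of pairs $(q,v)$ such that, from every initial state, there are equilibria whose behavior and value converge to $(q,v)$ as $\gamma\to1$.

**Equilibrium Behavior.** We describe $\mathcal L$ through one-period objects. Subscripts $s,x$ indicate that the mixed profile $x$ is played in state $s$.

**Definition 2.** A *contract* at $s$ consists of a mixed profile $x$ and transfers $g:\mathcal Y_s\to\mathbb R^n$ such that
$$0=\rho^i_{s,x}(c^i+g^i)\le\rho^i_{s,(b^i,x^{-i})}(c^i+g^i)\qquad\text{for all } i \text{ and } b^i\in\mathcal A^i.\tag{3}$$
Its *premium* is the nonnegative vector $-\mathbb E_{s,x}(c+g)$. A *contract policy* $\Gamma=(x_s,g_s)_{s\in\mathcal S}$ chooses one contract in each state.

The transfers represent changes in continuation risk. No money changes hands.

For $\lambda\ne0$, let $k(\lambda)$ be the supremum of the numbers $k$ for which some contract policy and some $h:\mathcal S\to\mathbb R$ satisfy
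$$\lambda\cdot g_s(y)\le-k+h(s_y)-h(s)\qquad\text{for all } s \text{ and } y\in\mathcal Y_s.\tag{4}$$
Let $q_\Gamma$ be the long-run state-action distribution of $\Gamma$, and let $p_\Gamma$ be its long-run average premium. Define
$$\mathcal E=\{v:\lambda\cdot v\le k(\lambda)\ \text{for all }\lambda\neq0\},\qquad \mathcal B=\overline{\operatorname{conv}}\,\{(q_\Gamma,\ \bar c(q_\Gamma)+p_\Gamma):\Gamma\text{ a contract policy}\}.$$

**Theorem 1.** *If $\mathcal E$ has nonempty interior, then $\mathcal L=\{(q,v)\in\mathcal B:v\in\mathcal E\}$.*

*Proof sketch.* The policies in (4) keep continuation values bounded along every sequence of signals. A pair in $\mathcal B$ supplies contracts under which continuation values have zero drift on average. We use the latter contracts and hold the former in reserve. Full proofs of all theorems are in the Appendix. ∎

The set $\mathcal E$ is that of [8, 13], with risk in place of expectation. It contains the budget constraint (4), which links the transfers of different players. The set $\mathcal B$ has no such constraint. For risk-neutral players all premiums vanish, so the expected cost itself must lie in $\mathcal E$. For risk-averse players only the expected cost *plus the premium* must lie there, and the premium is never actually paid.

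## 3 An Efficiency Theorem

Define $k_0$ and $\mathcal E_0$ like $k$ and $\mathcal E$, but for risk-neutral players and contracts with pure profiles. When $\mathcal E_0$ has nonempty interior, it is the classical limit set of pure-strategy equilibrium values [8, 13].

**Assumption 2.**
(i) $P(y\mid s,a)\ge\underline p>0$ for all $s$, $a$ and $y\in\mathcal Y_s$.
(ii) For all $s$, $a$ and $i$, the law $P(\cdot\mid s,a)$ is outside the convex hull of the laws $P(\cdot\mid s,b^i,a^{-i})$ with $b^i\ne a^i$.

Deviations by different players may thus have exactly the same effect on the signal.

We call $\rho$ *strictly risk-averse* if $\rho(X)>\mathbb EX$ for every nonconstant $X$. We call it *$\varepsilon$-neutral* if $\rho(X)\le\mathbb EX+\varepsilon$ whenever $\|X\|\le1/\varepsilon$. Both measures in Example 1 have both properties when their parameter is positive and small. A distribution $q$ on $\mathcal S\times\mathcal A$ is *invariant* if, under $q$, the next state has the same law as the current state.

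**Theorem 2.** *Suppose Assumption 2 holds and $\mathcal E_0$ has nonempty interior. Let $q$ be invariant, with $\bar c(q)$ smaller in every coordinate than some point of $\mathcal E_0$. Then there are $\varepsilon,\alpha_0,C>0$ and $\gamma_0<1$ such that the following hold whenever all players are strictly risk-averse and $\varepsilon$-neutral.*

*(i) $(q,v)\in\mathcal L$ for some $v$.*

*(ii) Suppose $q$ is the long-run distribution of a plan. There is $\kappa>0$ such that, for all $\gamma\ge\gamma_0$ and every initial state, some equilibrium follows the plan until a stopping time $\tau$ with*
$$\mathbb P(\tau\le t)\le4n\,\big(1+(1-\gamma)t\big)\,e^{-\kappa/(1-\gamma)}\qquad\text{for all } t\ge 0.\tag{5}$$

*(iii) If every player uses CVaR at a level in $[\alpha,\alpha_0]$, with $\alpha>0$, then (ii) holds with $\kappa=\alpha^2/C$.*

By (5), the discounted frequency of play off the plan is at most $\mathbb E\gamma^\tau\le8n\,e^{-\kappa/(1-\gamma)}$.

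*Proof sketch.* We let each player's continuation value react to the signal much more strongly than incentives require. He overweights the bad signals, so under the true law his continuation value drifts down. Varying the strength of the reaction turns this drift into a restoring force. The continuation value then takes exponentially long to reach the region where the plan must be abandoned. ∎

The next result limits what a given level of risk aversion can achieve.

**Theorem 3.** *Suppose Assumption 2(i) holds and player $i$ uses $\mathrm{CVaR}_\alpha$. Let a public profile have behavior $q$ and value $v$.*

*(i) $0\le v^i-\bar c^i(q)\le C\alpha/\sqrt{1-\gamma}$, where $C$ depends only on $\|c\|$ and $\underline p$.*

*(ii) Fix a plan with long-run distribution $q^*$, and fix $\eta>0$. There are $\alpha_0,C>0$ and $\gamma_0<1$, depending only on the game, the plan and $\eta$, with the following property. If $\alpha\le\alpha_0$, $\gamma\ge\gamma_0$ and $v^i\ge\bar c^i(q^*)+\eta$, then $q$ puts mass at least $C^{-1}e^{-C\alpha^2/(1-\gamma)}$ off the plan.*

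*Proof sketch.* The value is an expectation under a distorted law. On public histories, this law has relative entropy $O(\alpha^2)$ per period with respect to the true law. ∎

The scale $\alpha\approx\sqrt{1-\gamma}$ is therefore the smallest distortion that can be detected within the players' effective horizon. Detectability is used in a similar way to calibrate robustness in [3].

## 4 A Shared Server Application

We consider a partnership of the type in [1, 20], with a single state. Each of $n\ge2$ operators either works on a shared server, at cost $1$, or shirks. If $j$ operators shirk, the server fails with probability $f+j\beta$, and a failure costs each operator $\ell$. Only the failure indicator $Y\in\{0,1\}$ is observed. We assume
$$f,\beta>0,\qquad f+n\beta<1,\qquad 1/n<\beta\ell<1.$$
For risk-neutral players, shirking is dominant in the one-period game. It is efficient for everyone to work, at expected cost $1+f\ell$ per operator.

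All operators use $\mathrm{CVaR}_\alpha$. The smallest equilibrium loss is
$$R(\alpha,\gamma)=\inf_{\text{equilibria}}\ \frac1n\sum_i\bar c^i(q)-(1+f\ell).$$
Put
$$\tilde f=\frac f{1-\alpha},\qquad \tilde\ell=\frac\ell{1-\alpha},\qquad G=f\Big(\frac1\beta-\tilde\ell\Big),\qquad H=n\beta\tilde\ell-1 .$$
Let $D$ be the relative entropy of $\mathrm{Bernoulli}(\tilde f)$ with respect to $\mathrm{Bernoulli}(f)$.

**Theorem 4.**

*(i) $R(0,\gamma)\ge\min\{f(1/\beta-\ell),\ \beta\ell-1/n\}>0$ for every $\gamma$.*

*(ii) There are $\alpha_0,C>0$ and $\gamma_0<1$ such that, for all $\alpha\in[0,\alpha_0]$ and $\gamma\ge\gamma_0$,*
$$C^{-1}\exp\Big(-\frac{C\alpha^2}{1-\gamma}\Big)\le R(\alpha,\gamma)\le C\exp\Big(-\frac{\alpha^2}{C(1-\gamma)}\Big).$$

*(iii) If $0<\alpha<\min\{f,1-f-n\beta\}$ and $0<G\le H/n$, then*
$$\lim_{\gamma\to1}\,(1-\gamma)\ln\frac1{R(\alpha,\gamma)}=D\ln\frac HG .$$

Part (i) is the classical inefficiency, included for comparison. Part (ii) holds however noisy the signal is. The equilibrium that attains (iii) runs a cumulative-sum test [17] of the pessimistic failure rate $\tilde f$ against the true rate $f$. The operators stop working when the test fires. Their risk measures treat this event as likely, although it is exponentially rare.

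**Example 2.** Let $n=2$, $f=1/3$, $\beta=1/6$ and $\ell=5$. Joint work costs each operator $8/3$, and joint shirking costs $10/3$. Every risk-neutral equilibrium costs at least $3$ per operator on average, so at least half of the surplus is lost. For every $\alpha\in(0,1/6)$, part (iii) applies and the smallest equilibrium cost tends to $8/3$. At $\alpha=0.1$ the exponent is about $0.0053$, so the players must be very patient.

## 5 Conclusion

Nested risk measures separate the values of an equilibrium from the costs that its players pay. The budget constraint caused by hidden actions binds the values and can leave the costs at their efficient level. For CVaR, this separation begins at $\alpha\approx\sqrt{1-\gamma}$.

Our lower bounds concern equilibria in public strategies, and Theorems 1 and 2 require full dimensionality. The constructions also use knowledge of the model. Whether decentralized learning can find these equilibria remains open.

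## A Appendix

### A.1 Preliminaries

Throughout, $\delta=(1-\gamma)/\gamma$. We write $V_\gamma(s)$ for the set of equilibrium values from state $s$. Every value satisfies $\|v\|\le\|c\|$.

**Fact 1** ([18, Chapter 8]). Consider a finite Markov decision process in which every deterministic stationary policy induces an irreducible chain. Every invariant state-action distribution is a convex combination of the long-run distributions of these policies.

Let $\bar c_s=\mathbb E_{s,a_s}c$ be the expected stage cost of a plan, and let $\bar c$ be its long-run average. By irreducibility, the Poisson equation
$$\bar c_s-\bar c=\varphi(s)-\mathbb E_{s,a_s}\varphi(s_Y)\tag{6}$$
has a solution $\varphi:\mathcal S\to\mathbb R^n$.

**Lemma 1.** *A public profile $\sigma$ is an equilibrium if and only if there are a bounded function $w$ on public histories and contracts $(\sigma(\omega),g_\omega)$ such that*
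$$w(\omega,y)=w(\omega)+\delta\big(w(\omega)+g_\omega(y)\big).\tag{7}$$
*In that case $w=(1-\gamma)J(\sigma\mid\cdot)$.*

*Proof.* With $\hat J=w/(1-\gamma)$, equation (7) reads $g_\omega(y)=\gamma\hat J(\omega,y)-\hat J(\omega)$. The equality in (3) then says that $\hat J$ solves (2). The inequality says that no pure one-period deviation is profitable. This proves necessity and the last claim.

Conversely, Assumption 1(ii) extends the inequality to mixed deviations. Hence, for any strategy of player $i$, the operator on the right of (2) maps $\hat J^i$ to a function at least as large. This operator is a monotone contraction, so its fixed point is at least $\hat J^i$. ∎

In particular, we may use any contracts that keep $w$ bounded until a stopping time $\tau$ with $w_\tau\in V_\gamma(s_\tau)$, and then switch to an equilibrium with value $w_\tau$. The result is an equilibrium.

Call $v$ *$(K,\eta)$-steerable*, where $\eta>0$, if for every unit vector $u$ there are a contract policy and a function $h$ with $|g_s(y)|\le K$, $\|h\|\le K$ and
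$$u\cdot(v+g_s(y))\le-\eta+h(s_y)-h(s)\qquad\text{for all }s,y.\tag{8}$$

**Lemma 2.**

*(a) The following are equivalent: $v\in\operatorname{int}\mathcal E$; $\lambda\cdot v<k(\lambda)$ for all $\lambda\ne0$; $v$ is steerable for some $(K,\eta)$. The same holds for $\mathcal E_0$ and $k_0$, with pure risk-neutral contracts.*

*(b) If $v$ is $(K,\eta)$-steerable, then the ball of radius $\eta/4$ around $v$ lies in every $V_\gamma(s)$ for $\gamma\ge\gamma_0$. Here $\gamma_0$ depends only on $|v|$, $K$ and $\eta$.*

*(c) If every $V_\gamma(s)$ is nonempty, then $\min_s\sup_{v\in V_\gamma(s)}\lambda\cdot v\le k(\lambda)$.*

*Proof.* (a) Interior points satisfy the strict inequalities. Given these inequalities, each unit vector $\lambda$ has a policy and a function $h$ that satisfy (8) with some margin $2\eta_\lambda>0$. The same data work with margin $\eta_\lambda$ for all $u$ near $\lambda$. Compactness of the sphere gives steerability. Finally, (8) gives $k(u)\ge u\cdot v+\eta$ for all unit $u$. Since $k$ is positively homogeneous, $v$ is interior.

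(b) We steer as in [4]. Let $r=\eta/4$ and $T=\lceil4K/\eta\rceil$. Suppose $e=w-v$ satisfies $|e|\le r$ at the start of a block of $T$ periods. During the block, use the policy for $u=e/|e|$ (any $u$ if $e=0$) and update $w$ by (7). Then $w$ moves by $O(\delta)$. At the end of the block,
$$e^+=e+\delta\sum_{t<T}(e+v+g_t)+O(\delta^2),$$
where $g_t$ is the realized transfer. Summing (8) gives $e\cdot\sum_{t<T}(v+g_t)\le-2rT|e|$. Therefore
$$|e^+|^2\le|e|^2-2\delta Tr|e|+O(\delta^2).$$
For small $\delta$, this gives $|e^+|\le r$ when $|e|\ge r/2$. When $|e|<r/2$, the same bound holds because the move is $O(\delta)$. Thus $w$ stays bounded, and Lemma 1 applies. All implied constants depend only on $|v|$, $K$ and $\eta$.

(c) Let $W(s)$ be the supremum, and put $h=W/\delta$. In each state choose an equilibrium that attains $W(s)$ to within $(1-\gamma)\epsilon$. Its continuation values are equilibrium values. So its first contract satisfies
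$$\lambda\cdot g_s(y)\le\frac{\gamma W(s_y)-W(s)}{1-\gamma}+\epsilon=-W(s)+h(s_y)-h(s)+\epsilon.$$
Hence $k(\lambda)\ge\min_sW(s)-\epsilon$ for every $\epsilon>0$. ∎

### A.2 Proof of Theorem 1

**Step 1: Necessity.** If $(q,v)\in\mathcal L$, then $v\in\mathcal E$ by Lemma 2(c). We now show that $(q,v)\in\mathcal B$ whenever it is the limit of equilibrium pairs $(q_\gamma,v_\gamma)$ along some sequence $\gamma\to1$.

Let $d_\omega$ be minus the expected transfer of the contract used at $\omega$. This is its expected cost plus its premium, so $d^i_\omega\ge-\|c\|$. Telescoping (7) gives
$$v_\gamma=(1-\gamma)\sum_t\gamma^t\,\mathbb E\,d_{\omega_t}.$$
The distribution $q_\gamma$ is invariant up to an error $O(1-\gamma)$. Hence $q$ is invariant, and by irreducibility it charges every state.

Group the histories by their current state $s$. Let $(\mu_s,d_s)$ be the discounted average of $(\sigma(\omega),d_\omega)$ within the group, with $\sigma(\omega)$ viewed as a law on $\mathcal A$. Writing $q_\gamma(s)$ for the state marginal, we have
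$$q_\gamma(s,a)=q_\gamma(s)\mu_s(a),\qquad v_\gamma=\sum_sq_\gamma(s)\,d_s.$$
The $d_s$ stay bounded as $\gamma\to1$. Indeed, they are bounded below, $v_\gamma$ is bounded, and $q_\gamma(s)$ is bounded away from zero.

In finite dimension, an average of points of a set is a finite convex combination of points of that set. So $(\mu_s,d_s)$ is produced by a lottery over finitely many contracts at $s$. Regard these contracts as the actions of a decision process, and let $\pi_\gamma$ be the stationary law of the states under $\mu$. By Fact 1,
$$\Big(\big(\pi_\gamma(s)\mu_s(a)\big)_{s,a},\ \sum_s\pi_\gamma(s)d_s\Big)\in\mathcal B.$$
By uniqueness of stationary laws, $\pi_\gamma$ converges to the state marginal of $q$. The displayed pairs therefore converge to $(q,v)$, and $\mathcal B$ is closed.

**Step 2: Sufficiency for interior values.** Let $(q,v)\in\mathcal B$ with $v\in\operatorname{int}\mathcal E$. By Lemma 2, a ball of some radius $r$ around $v$ lies in every $V_\gamma(s)$ for $\gamma$ near $1$.

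Fix $\epsilon>0$. Approximate $(q,v)$ to within $\epsilon$ by a rational convex combination of the pairs of finitely many contract policies. A *round* consists of $T$ periods in which these policies are used consecutively, in the corresponding proportions. By irreducibility, we can fix $T$ so that the following holds from every state. The expected state-action frequency in a round is within $2\epsilon$ of $q$, and the expected average transfer is within $2\epsilon$ of $-v$.

Start at $w_0=v$, repeat the round, and update $w$ by (7). At the first time $\tau$ with $|w_\tau-v|>r/2$, switch to an equilibrium with value $w_\tau$. This is possible for $\gamma$ near $1$, since each step is $O(\delta)$. For $t\le\tau$,
$$\gamma^t(w_t-v)=(1-\gamma)\sum_{j<t}\gamma^j(v+g_j).\tag{9}$$

Consider the right side of (9) for the schedule that never stops. Up to an error $O(1-\gamma)$, it is a partial sum of $(1-\gamma)\sum_m\gamma^{mT}U_m$, where $U_m$ is the sum of $v+g_j$ over round $m$. The conditional means of the $U_m$ contribute at most $2\epsilon+o(1)$ in norm. The remainder is a martingale with second moment $O(1-\gamma)$. By Doob's inequality, with probability $1-o(1)$ the right side of (9) has norm at most $3\epsilon$ for all $t$.

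On this event $\gamma^\tau\le6\epsilon/r$. The behavior of the equilibrium is therefore within $O(\epsilon)+o(1)$ of $q$, and its value is $v$. Since $\epsilon$ is arbitrary, $(q,v)\in\mathcal L$.

**Step 3: Boundary values.** Take $v_0\in\operatorname{int}\mathcal E$. By Lemma 2, compactness and Step 1, $(q_0,v_0)\in\mathcal B$ for some $q_0$. Let $(q,v)\in\mathcal B$ with $v\in\mathcal E$. Step 2 applies to every proper convex combination of these two pairs. Since $\mathcal L$ is closed, $(q,v)\in\mathcal L$. ∎

### A.3 Proof of Theorem 2

Write $\bar c=\bar c(q)$. The set $\mathcal E_0$ is convex with nonempty interior. So we can choose $v\in\operatorname{int}\mathcal E_0$ such that $\Delta=v-\bar c$ has positive coordinates.

By Assumption 2(ii) and separation, for all $s$, $a$ and $i$ there is a function $z^i=z^i_{s,a}$ on $\mathcal Y_s$ with
$$\mathbb E_{s,a}z^i=0,\qquad\mathbb E_{s,(b^i,a^{-i})}z^i\ge1\quad\text{for }b^i\ne a^i.$$
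By Assumption 2(i), $z^i$ is nonconstant under $P(\cdot\mid s,a)$.

**Step 1: Values near $v$ survive slight risk aversion.** By Lemma 2(a), $v$ is $(K,\eta)$-steerable with pure risk-neutral contracts. Given such a contract $(a,g)$, put
$$X^i=c^i+g^i+\varepsilon z^i,\qquad\tilde g^i=g^i+\varepsilon z^i-\rho^i_{s,a}(X^i).$$
For small $\varepsilon$ we have $\|X^i\|\le1/\varepsilon$, and so $0\le\rho^i_{s,a}(X^i)\le\varepsilon$. After a deviation, the risk of $c^i+\tilde g^i$ is at least its mean, which is at least $\varepsilon-\varepsilon=0$. Thus $(a,\tilde g)$ is a contract for the risk-averse players.

For small $\varepsilon$ we also have $|\tilde g-g|\le\eta/2$, so $v$ is $(K+\eta,\eta/2)$-steerable. By Lemma 2, $v\in\operatorname{int}\mathcal E$, and there are $r>0$ and $\gamma_0\ge1/2$ such that
$$\|w-v\|\le3r\ \Longrightarrow\ w\in V_\gamma(s)\qquad\text{for all }s\text{ and }\gamma\ge\gamma_0.\tag{10}$$
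Neither $r$ nor $\gamma_0$ depends on the risk measures. We shrink $r$ so that $6r\le\min_i\Delta^i$.

**Step 2: Contracts with a prescribed premium.** Let $M_0=1+2\|c\|+2\|\Delta\|$. Shrink $\varepsilon$ so that $\varepsilon\le\min_i\Delta^i/2$ and $\|c\|+M_0\|z\|\le1/\varepsilon$. Fix $s$, $a$ and $i$, and consider the continuous function
$$\psi(M)=\rho^i_{s,a}(c^i+Mz^i)-\mathbb E_{s,a}c^i.$$
By $\varepsilon$-neutrality, $\psi(M_0)\le\Delta^i/2$. By monotonicity and convexity, $\psi(M)\ge M\rho^i_{s,a}(z^i)-2\|c\|$ for $M\ge1$. Put
$$\zeta=\min_{s,a,i}\rho^i_{s,a}(z^i),\qquad\bar M=M_0\max\{1,1/\zeta\}.$$
Strict risk aversion gives $\zeta>0$, and then $\psi(\bar M)\ge2\Delta^i$.

So for any $p^i\in[\Delta^i/2,3\Delta^i/2]$ there is $M^i\in[M_0,\bar M]$ with $\psi(M^i)=p^i$. Define
$$g^i=M^iz^i-\mathbb E_{s,a}c^i-p^i.\tag{11}$$
Then $\rho^i_{s,a}(c^i+g^i)=0$. After a deviation, the mean of $c^i+g^i$ is at least $M_0-2\|c\|-p^i\ge0$. Hence $(a,g)$ is a contract with premium $p$.

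**Step 3: Proof of (i).** By Fact 1, $q$ is a convex combination of the long-run distributions of plans. By Step 2, each plan is part of a contract policy with premium $\Delta$ in every state. Thus $(q,v)\in\mathcal B$, and Theorem 1 applies.

**Step 4: Proof of (ii).** Let $\varphi$ solve (6), and increase $\gamma_0$ so that $\delta\|\varphi\|\le r$. Put
$$\Xi=\bar M\|z\|+2\|\varphi\|+r,\qquad\Lambda=\frac{r^2}{2\delta\,\Xi^2},\qquad\kappa=\frac{r^2}{4\,\Xi^2}.$$
Since $\delta\le2(1-\gamma)$, we have $\Lambda\ge\kappa/(1-\gamma)$. If $\delta\Xi>r$, then $\Lambda<1/2$, and (5) holds for any equilibrium with $\tau=0$. Assume from now on that $\delta\Xi\le r$.

Track $e_t=w_t-v-\delta\varphi(s_t)$, starting from $e_0=0$. Let $\tau$ be the first time with $\|e_t\|\ge r$. Before $\tau$, play the plan with the contract (11) of premium
$$p_t=w_t-\bar c+e_t=\Delta+2e_t+\delta\varphi(s_t).$$
This premium is admissible, because $\|p_t-\Delta\|\le3r$. Substituting (11) and (6) into (7) gives
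$$e^i_{t+1}=(1-\delta)e^i_t+\delta\xi^i_t,\qquad\xi^i_t=M^i_tz^i(y_t)+\mathbb E_{s_t,a_{s_t}}\varphi^i(s_Y)-\varphi^i(s_{t+1}).$$
The $\xi^i_t$ are martingale differences bounded by $\Xi$. Hence $\|e_\tau\|\le2r$ and $\|w_\tau-v\|\le3r$. By (10), we may switch at time $\tau$ to an equilibrium with value $w_\tau$. The whole profile is an equilibrium by Lemma 1.

Let $\theta=r/(\delta\Xi^2)$, and let $F_t$ be one of the $2n$ processes $\exp(\pm\theta e^i_t)$. For $t<\tau$, Hoeffding's lemma and the weighted arithmetic-geometric mean inequality give
$$\mathbb E[F_{t+1}\mid\omega_t]\le F_t^{1-\delta}e^{\delta\Lambda}\le(1-\delta)F_t+\delta e^\Lambda.$$
Thus $\mathbb EF_{t\wedge\tau}\le1+\delta te^\Lambda$. At time $\tau$, one of the processes is at least $e^{\theta r}=e^{2\Lambda}$. Therefore $\mathbb P(\tau\le t)\le2n(1+\delta t)e^{-\Lambda}$, which implies (5).

**Step 5: Proof of (iii).** Take $\alpha_0=\min\{\varepsilon^2/2,\underline p\}$. Every $\mu$ in (1) is within total variation distance $\alpha$ of $\mathbb P$, so levels up to $\alpha_0$ are $\varepsilon$-neutral. At a level $\alpha^i\in[\alpha,\alpha_0]$,
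$$\rho^i_{s,a}(z^i)=\frac{\alpha^i}{1-\alpha^i}\,\big|\min_yz^i(y)\big|.$$
So $\zeta$ is at least a constant multiple of $\alpha$, and $\Xi=O(1/\alpha)$. ∎

### A.4 Proof of Theorem 3

At each public history $\omega$, let $P_\omega$ be the true law of $(A,Y)$. Let $\mu_\omega$ attain the maximum in (1) for the recursion (2). These laws define a law $Q$ on plays. Let $N$ be an independent time that equals $t$ with probability $(1-\gamma)\gamma^t$. Iterating (2) gives
$$v^i=\mathbb E_Q\,c^i(s_N,a_N,y_N).$$

The laws $\mu_\omega$ and $P_\omega$ are within total variation distance $\alpha$. Their signal marginals therefore have $\chi^2$-divergence, and hence relative entropy, at most $4\alpha^2/\underline p$. By the chain rule, the law of the public history $\omega_N$ under $Q$ has relative entropy at most
$$I=\frac{4\alpha^2}{\underline p\,(1-\gamma)}$$
with respect to its true law.

(i) The lower bound follows from $\rho^i\ge\mathbb E$ and monotonicity. For the upper bound, let $\hat c(\omega)=\mathbb E_{P_\omega}c^i$. Then $v^i\le\mathbb E_Q\hat c(\omega_N)+2\alpha\|c\|$. By Pinsker's inequality, $\mathbb E_Q\hat c(\omega_N)\le\bar c^i(q)+\|c\|\sqrt{2I}$.

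(ii) Let $m(\omega)$ be the probability that the profile played at $\omega$ is off the plan. With $\varphi$ from (6), the function
$$\Psi(s,a,y)=c^i(s,a,y)+\varphi^i(s_y)-\varphi^i(s)-\bar c^i(q^*)$$
has mean zero under $P(\cdot\mid s,a_s)$. So $\mathbb E_{\mu_\omega}\Psi\le\|\Psi\|(m(\omega)+2\alpha)$. The laws of $N$ and $N+1$ are within total variation distance $1-\gamma$. It follows that
$$\eta\le v^i-\bar c^i(q^*)\le\|\Psi\|\big(\mathbb E_Qm(\omega_N)+2\alpha\big)+2(1-\gamma)\|\varphi\|.$$
For small $\alpha$ and $1-\gamma$, this gives $m_Q:=\mathbb E_Qm(\omega_N)\ge\eta'$, for a constant $\eta'>0$.

The mass of $q$ off the plan is $m_P:=\mathbb E\,m(\omega_N)$. Apply the data-processing inequality to a coin with bias $m(\omega_N)$. This gives $I\ge m_Q\ln(1/m_P)-\ln2$, and so $m_P\ge\exp(-(I+\ln2)/\eta')$. ∎

### A.5 Proof of Theorem 4

Assume $0\le\alpha<\min\{f,1-f-n\beta\}$, and put $\tilde c=1+f\tilde\ell$. The *stake* of player $i$ in a contract is $b^i=\ell+g^i(1)-g^i(0)$. With $a^i=1$ for work and $a^i=0$ for shirking,
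$$c^i+g^i=a^i+b^iY+g^i(0).$$
If $b\ge0$ and the failure probability is $F$, then $\mathrm{CVaR}_\alpha(bY)=bF/(1-\alpha)$.

**Step 1: Contracts are pure when $\alpha>0$.** Each signal has probability greater than $\alpha$. So, given $a^i$, the unique minimizer in (1) is the smallest value of $c^i+g^i$. This minimizer differs between the two actions. A proper mixture therefore has risk strictly above the weighted average of the two pure risks, which contradicts (3).

**Step 2: Bounds on values.** Suppose first that every player works with positive probability in a contract. Work is optimal exactly when $b^i\ge(1-\alpha)/\beta$. Hence $-g^i(0)\ge1+b^i\tilde f\ge1+f/\beta=\tilde c+G$ for all $i$.

Suppose instead that some player shirks for sure. Divide the failure probability by $1-\alpha$. The resulting law is admissible in (1), so each $c^i+g^i$ has nonpositive mean under it. Under this law the average cost is $\tilde c+\bar jH/n$, where $\bar j\ge1$ is the expected number of shirkers. Hence $-\frac1n\sum_ig^i(y)\ge\tilde c+H/n$ for some $y$.

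Now apply Lemma 2(c) with $\lambda=-(1,\dots,1)/n$. Note also that permanent shirking guarantees a value of at most $\tilde\ell(f+n\beta)=\tilde c+H$. Every equilibrium value therefore satisfies
$$\tilde c+\min\{G,H/n\}\le\frac1n\sum_iv^i\le\tilde c+H.\tag{12}$$
For $\alpha=0$, values equal expected costs, and (i) follows.

**Step 3: Proof of (ii).** Since $n\beta\ell>1$, we can choose $\nu$ with
$$1+f\ell<1-1/n+\ell(f+\beta)<\nu<\ell(f+n\beta).$$
We claim that $(\nu,\dots,\nu)\in\operatorname{int}\mathcal E_0$. Let $\lambda\ne0$ and $S=\sum_i\lambda_i$. If a pure risk-neutral contract has $\sum_i\lambda_i(b^i-\ell)=0$, then $\lambda\cdot g$ is constant, and so $k_0(\lambda)\ge\lambda\cdot\mathbb Ec$.

If $S>0$, let everyone shirk with stake $\ell$. This gives $k_0(\lambda)\ge S\ell(f+n\beta)>S\nu$.

If $S\le0$, let $\lambda_j<0$ be the smallest coordinate. Let every $i\neq j$ work with stake $1/\beta$. Let $j$ shirk with stake
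$$b^j=\ell+(1/\beta-\ell)(1-S/\lambda_j)\le1/\beta.$$
These stakes satisfy the balance condition, so $k_0(\lambda)\ge S(1+\ell(f+\beta))-\lambda_j$. This exceeds $S\nu$. For $S=0$ the reason is that $\lambda_j<0$, and for $S<0$ it is that $\lambda_j\le S/n$. Lemma 2(a) proves the claim.

Theorem 2(iii), applied to the plan in which everyone works, gives the upper bound in (ii). For $\alpha=0$ that bound is trivial.

By (12), every equilibrium gives some player a value of at least $1+f\ell+\eta$, where $\eta$ is the constant in (i). Every profile off the plan raises the average expected cost by at least $\beta\ell-1/n$. Theorem 3(ii) now gives the lower bound.

**Step 4: An equilibrium for (iii).** Write $u=w^i-\tilde c$. When everyone works and the stake is $b$, the update (7) and the incentive constraint become
$$u'=u+\delta\big(u+(b-\ell)(Y-\tilde f)\big),\qquad(b-\ell)\tilde f\ge G.\tag{13}$$
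Let $L(1)=\ln(\tilde f/f)>0$ and $L(0)=\ln((1-\tilde f)/(1-f))<0$, so that $D=L(0)+\tilde f(L(1)-L(0))$. Put $C_0=\max\{L(1)/D,1/\tilde f\}$. All players start at $u=G$ and use the first applicable rule below.

1. If $u>H/(1+C_0\delta)$, everyone shirks with stake $\ell$. Then $u'=u-\delta(H-u)$.
2. If $u(1+\delta L(0)/D)\ge G$, everyone works with $b-\ell=u(L(1)-L(0))/D$. Then $u'=u(1+\delta L(Y)/D)$.
3. Otherwise, everyone works with $b-\ell=u/\tilde f$. Then $u'=u(1+\delta Y/\tilde f)$.

For small $\delta$, $u$ stays in $[G,H]$. Rule 1 uses a contract because $G>0$ means $\beta\tilde\ell<1$. Rules 2 and 3 use contracts because $(b-\ell)\tilde f\ge u\ge G$. By Lemma 1, this is an equilibrium.

Let $\tau$ be the first time at which Rule 1 applies, and let $Z=(u/G)^{D/\delta}$. Under Rule 2 we have $Z'\le Ze^{L(Y)}$, and $\mathbb Ee^{L(Y)}=1$ under the true law. Under Rule 3 we have $u'\le G(1+O(\delta))$, so $Z'$ is at most a constant $C_1$. Hence $\mathbb EZ_{t\wedge\tau}\le1+C_1t$. Since $Z_\tau\ge e^{-C_0D}(H/G)^{D/\delta}$, Markov's inequality gives
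$$R(\alpha,\gamma)\le2\|c\|\,\mathbb E\gamma^\tau\le2\|c\|\,e^{C_0D}\,(1+C_1/\delta)\,(G/H)^{D/\delta}.$$
So the lower limit in (iii) is at least $D\ln(H/G)$.

**Step 5: Optimality in (iii).** Take any equilibrium. It is pure by Step 1, so the first time $\tau$ at which someone shirks is a stopping time of the signals. Let $\bar u_t$ be the average of the $w^i_t-\tilde c$. By (12), $\bar u_t\in[G,H]$.

Let $Q$ make the signals independent with failure probability $\tilde f$. By (13), $\gamma^{t\wedge\tau}\bar u_{t\wedge\tau}$ is a bounded martingale under $Q$. Hence $\mathbb E_Q\gamma^\tau\ge G/H$. Fix $B>H/G$, and let $t=\lceil\ln B/\ln(1/\gamma)\rceil$. Then
$$Q(\tau\le t)\ge G/H-1/B>0.$$

Until $\tau$, the true signals are independent with failure probability $f$. Fix $\epsilon>0$. By the law of large numbers, $\sum_{j<t}L(y_j)\le t(D+\epsilon)$ with $Q$-probability $1-o(1)$ as $\gamma\to1$. A change of measure gives
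$$\mathbb P(\tau\le t)\ge\big(G/H-1/B-o(1)\big)\,e^{-t(D+\epsilon)},$$
uniformly over equilibria. The loss of the equilibrium is at least $(\beta\ell-1/n)(1-\gamma)\gamma^t\,\mathbb P(\tau\le t)$. Since $(1-\gamma)t\to\ln B$, the upper limit in (iii) is at most $(D+\epsilon)\ln B$. Letting $\epsilon\downarrow0$ and $B\downarrow H/G$ completes the proof. ∎
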